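# Limits of Dataset Distillation for Gaussian-Kernel Classifiers on Smoothed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Chen and Lee (2021) define $\epsilon$-approximation of datasets and ask how small an approximating dataset can be and how little it can reveal. We prove lower bounds for both questions, for strong approximation in 0-1 loss with the Gaussian kernel.

Consider kernel ridge-regression (KRR), with ridge in $[1/n,n]$, on $n$ independent examples in dimension $d$, where $d\le n\le\mathrm{poly}(d)$. The labels are one-hot, every class occurs, and the bounded pixels carry independent uniform noise of half-width at least $1/d$. Suppose the test distribution is smoothed in the same way and has mass at least $1/n$ near the decision boundary. Fix $\eta\in(0,1/2)$ and let $\epsilon=n^{-250/\eta}$. With high probability as $d\to\infty$, every strong $\epsilon$-approximation has at least $(1-\eta-o(1))n$ points, even if its pixels and labels are arbitrary real numbers. Corrupting a fraction $\rho$ of the pixels multiplies this bound by $1/(1-\rho)$. Any release this accurate has mutual information at least $(1-\eta-o(1))nd\log(1/\epsilon)$ with the training inputs.

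For a worst-case test distribution, the uncorrupted size bound holds up to disagreement $1/2-\eta$. For smoothed test distributions, an example shows that $\epsilon$ must be polynomially small.

## 1 Introduction

Dataset distillation replaces a training set by a small synthetic one that yields a similar model. The Kernel Inducing Points (KIP) algorithm of Nguyen et al. (2021) optimizes the pixels and labels of a support set for KRR. Its outputs match the accuracy of natural datasets that are tens or hundreds of times larger. They remain useful when 90% of their pixels are replaced by noise, which suggests applications to privacy.

That work measures approximation by the 0-1 loss. It calls an approximation *weak* if the two models have similar accuracy, and *strong* if they predict the same class on most inputs. Its theorems, like the later size bounds for KRR, concern real-valued predictions. A classifier retains much less than its scores, since multiplying all scores by a positive function changes no prediction. Lower bounds for regression therefore leave room for large savings in classification.

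**Question:** *Can a dataset that is smaller than the training set, or that reveals little about it, reproduce the predicted classes of a kernel model to high precision?*

For the Gaussian kernel on smoothed data, we show that it cannot once the allowed disagreement is a sufficiently small inverse polynomial in $n$.

### 1.1 Summary of contributions

The lower bounds assume smoothed inputs, $d\le n\le \mathrm{poly}(d)$, a fixed number of classes, and large $d$.

- **Compression.** We treat every Gaussian-kernel classifier centered on the training inputs, however its coefficients were chosen. Suppose $s$ inputs have non-negligible coefficients (Definition 3).
  1. On a smoothed test distribution with mass $1/n$ near the boundary, disagreement $n^{-250/\eta}$ requires $s-\eta n$ synthetic points. With $\rho$-corruption it requires $(s-\eta n)/(1-\rho)$.
  2. On a suitable distribution of $O(nd)$ points near that boundary, disagreement $1/2-\eta$ already requires $s-\eta n$ points (Theorem 1).
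- **Privacy.** In the first setting, a release achieving disagreement $\epsilon=n^{-250/\eta}$ carries essentially $(s-\eta n)d\log(1/\epsilon)$ nats or more about the inputs. This holds for any form of release and any downstream learner (Theorem 2).
- **Kernel ridge-regression.** For independent examples with one-hot labels covering all classes, and ridge in $[1/n,n]$, we have $s=(1-o(1))n$ with high probability (Theorem 3). The uncorrupted size bounds are then optimal up to $(\eta+o(1))n$, since the training set itself has $n$ points.
- **Precision.** There is a smoothed KRR problem on which two points achieve expected disagreement $O(d/\sqrt n)$ (Theorem 4).

## 2 Setup

Fix integers $k\ge1$ and $C\ge2$, and reals $\gamma>0$, $\rho\in[0,1)$ and $\eta\in(0,1/2)$. Asymptotic notation may depend on these constants, and $d$ is sufficiently large in terms of them. Throughout,
$$d\le n\le d^k,\qquad 1/d\le\sigma\le1,\qquad \epsilon_0=n^{-250/\eta}.$$
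We use the RBF kernel of Nguyen et al., $K(z,x)=\exp(-\gamma\|x-z\|^2/d)$.

**Definition 1.** A *kernel classifier of size $m$* has centers $z_1,\dots,z_m\in\mathbb R^d$ and coefficients $a\in\mathbb R^{m\times C}$. It predicts
$$h(x)=\arg\max_c\sum_l a_{lc}K(z_l,x),$$
with ties going to the smallest index. The *disagreement* of two classifiers is $\mathrm{dis}_{\mathcal P}(h,\tilde h)=\Pr_{x\sim\mathcal P}[h(x)\ne\tilde h(x)]$.

KRR on a dataset $(X,y)$ gives the kernel classifier with centers $X$ and coefficients $(K_{XX}+\lambda I)^{-1}y$. One dataset is a *strong $\epsilon$-approximation* of another in 0-1 loss if their classifiers have disagreement at most $\epsilon$.

**Definition 2.** A *cell* is a cube $\bar x+[-\sigma,\sigma]^d$ with $\bar x\in[-1,1]^d$. The inputs $X=(x_1,\dots,x_n)$ are *smoothed* if, conditionally on some arbitrary and possibly random cell centers $\bar X=(\bar x_1,\dots,\bar x_n)$, they are independent and uniform on their cells. A *smoothed test distribution* draws a random cell and then a uniform point in it.

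Adding uniform dequantization noise to any fixed image dataset gives smoothed inputs. So does i.i.d. sampling from a smoothed test distribution.

**Definition 3.** A *teacher* is a kernel classifier with centers $X$ and any coefficients $a\neq0$, which may depend on $X$. Its $i$th point is *active* if
$$|a_{ic}-a_{ic'}|\ge n^{-45}\max_{l,c''}|a_{lc''}|\qquad\text{for all }c\ne c'.$$
A teacher *splits* a cell if no class occupies more than a fraction $1-1/d$ of it. Its *boundary mass* under a smoothed test distribution is the probability that it splits the random cell.

**Definition 4.** A *student* is any kernel classifier. Fix fill images $w_1,w_2,\ldots\in\mathbb R^d$, either deterministic or independent of the data. A student is *$\rho$-corrupted* if each center $z_l$ agrees with $w_l$ in at least $\rho d$ coordinates.

This covers both corruption schemes of Nguyen et al., zeroing and noise. It also allows the corrupted positions to depend on the data.

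**Example 1: Scores are not determined by classes.** Translate all centers by a vector $w$. After rescaling the coefficients, every score is multiplied by $e^{2\gamma\langle w,x\rangle/d}$. The classifier is unchanged, although its centers and scores can be far from the originals.

**Example 2: Some boundary assumption is needed.** Suppose $\mathcal P$ is supported on two sets strictly separated by a hyperplane, and the teacher is constant on each. Then two centers achieve disagreement zero.

## 3 Lower Bounds from Boundary Crossings

**Theorem 1 (Size).** *Let $X$ be smoothed. With probability at least $1-e^{-d^{1/5}}$, the following hold for every teacher $h$, where $s$ is its number of active points.*

1. *Let $\mathcal P$ be any smoothed test distribution under which $h$ has boundary mass at least $1/n$. Every $\rho$-corrupted student $\tilde h$ with $\mathrm{dis}_{\mathcal P}(h,\tilde h)\le\epsilon_0$ has size*
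$$m\ge\frac{s-\eta n}{1-\rho}.$$
2. *If $h$ splits some cell, there is a distribution $\mathcal P^*$ on $O(nd)$ points such that every student $\tilde h$ with $\mathrm{dis}_{\mathcal P^*}(h,\tilde h)\le1/2-\eta$ has size $m\ge s-\eta n$.*

The student's centers and coefficients may have any magnitude and precision. The theorem therefore applies to KIP, to Label Solve, and to any other method of choosing a support set for this kernel. For $C=2$, the constant $1/2$ is optimal because a constant classifier attains it.

**Theorem 2 (Information).** *Let $X$ be smoothed. Fix a smoothed test distribution $\mathcal P$, an integer $s\in[\eta n,n]$, and $\epsilon\in[e^{-d^{1/5}},\epsilon_0]$. Let $Z$ be any random variable, and let $h_Z$ be a classifier of any kind determined measurably by $Z$. Suppose that, with probability at least $q$, some teacher $h$ with at least $s$ active points and boundary mass at least $1/n$ satisfies $\mathrm{dis}_{\mathcal P}(h,h_Z)\le\epsilon$. Then*
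$$I(X;Z)\ge\big(q-e^{-d^{1/5}}\big)(s-\eta n)\,d\log(1/\epsilon)-\log2 .$$

For comparison, publishing every training pixel to precision $\epsilon$ reveals at most $nd\log(O(1/\epsilon))$ nats. Theorem 2 applies in particular when $Z$ is a corrupted dataset. It also bounds from below the number of bits in a distilled dataset whose downstream learner is a neural network with a fixed seed.

**Theorem 3 (KRR).** *Let $X$ be smoothed, and let the labels be one-hot, with or without mean-centering. Suppose the pairs $(x_i,y_i)$ are independent given $\bar X$, and $1/n\le\lambda\le n$. With probability at least $1-1/d$, either some class is absent or the KRR teacher has at least $(1-1/d)n$ active points.*

**Method.** We locate the decision boundary on $O(nd)$ nearby parallel lines. The lines are grouped by pixel position, and the crossings in one group give approximate linear equations for the exponentials of that pixel across the $n$ training images.

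The difficulty is that the equations depend on the crossing locations and on the teacher's coefficients, and both depend on the data. We choose the offsets of the lines so that each column of the system is a rescaled random product tensor. Such a system has nearly full rank with overwhelming probability, enough for a union bound over all crossing locations and coefficients. Hence a prescribed list of crossings has probability about $\epsilon^{sd}$. Students of size $m$ can produce only about $\epsilon^{-(1-\rho)md}$ lists. The proofs are in Appendices A–C.

## 4 Compression at Coarser Precision

**Theorem 4.** *Let the training inputs and the test input be i.i.d. uniform on $[-1,1]^d$, with two classes given by the sign of the first coordinate. Let $h$ be the KRR classifier with one-hot labels and $\lambda=n$. Let $\tilde h$ be the KRR classifier trained on the two correctly labeled points $\pm e_1$. Then*
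$$\mathbb E\,\mathrm{dis}_{\mathcal P}(h,\tilde h)=O(d/\sqrt n).$$

Take $n=d^k$ with $k\ge3$. With probability $1-o(1)$, the teacher splits the cube, so Theorems 1 and 3 apply to this same dataset with $\sigma=1$. Two points give expected disagreement $O(n^{-1/2+1/k})$, while disagreement $n^{-250/\eta}$ requires $(1-\eta-o(1))n$ points. The threshold $\epsilon_0$ therefore cannot be replaced by any function of the form $n^{-o(1)}$.

## 5 Related Work

**Size of distilled datasets:** Maalouf et al. (2023) give square-loss upper bounds for shift-invariant kernels that are nearly linear in the effective dimension. Chen et al. (2024) study how many points recover ridge and kernel ridge solutions. The closest impossibility result we know is that of Izzo and Zou (2023), who rule out exact distillation of kernel regression in general. Theorem 1 requires only approximate agreement of predicted classes, and it applies near every bounded dataset in our range of sizes.

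**Support vectors:** Steinwart (2003) proves linear lower bounds on the number of support vectors of an SVM on noisy problems. Reduced-set methods (Burges, 1996) try to avoid this cost by using synthetic centers. Theorem 1 limits these methods too, in terms of the number of active support vectors.

**Memorization and reconstruction:** Brown et al. (2021) construct tasks on which accurate learners retain $\Omega(nd)$ bits about their data. Barzilai et al. (2025) reconstruct training sets from the real-valued outputs of kernel models. Theorem 2 uses only predicted classes. It concerns fidelity to a trained model, whereas Brown et al. require only test accuracy.

**Tools:** Lemma 1 is a variant of the anti-concentration bounds for product tensors of Bhaskara et al. (2014) and Anari et al. (2018), and it follows the triangular elimination idea of the latter. Lemma 2 adapts the comparison of successive derivatives used for polynomial threshold functions by Kane and by Kelley and Meka (2022). Counting sign patterns to prove approximation lower bounds goes back to Warren (1968). The general bounds for exponential networks (Karpinski and Macintyre, 1997) are at least quadratic in the number of parameters, which is too weak here. We instead make the scores polynomial on a lattice, as Bartlett and Williamson (1996) do.

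## 6 Conclusion

On smoothed data with test mass near the boundary, reproducing a Gaussian-kernel ridge classifier to a sufficiently small inverse-polynomial disagreement takes almost as many points as the training set. It also reveals almost as much as publishing the inputs to that precision.

These results do not bound weak approximation, which is what the experiments of Nguyen et al. measure. They are asymptotic, the exponent 250 is not optimized, and we do not show that the factor $1/(1-\rho)$ is attainable. We leave the corresponding bounds for neural tangent kernels open.

## Appendix A: Product Tensors and Stable Points

All probability bounds over $X$ are proved conditionally on $\bar X$ and the fill images, so they also hold unconditionally. Set
$$\kappa=2\gamma/d,\quad \xi=d^{-10},\quad J=\lceil2\log n/\log d\rceil,\quad b=\lceil(2n/\eta)^{1/J}\rceil,\quad N=b^J.$$
Then
$$2\le J\le2k,\qquad d^J\le n^3,\qquad d^{1/3}\le b=O(\sqrt d),\qquad 2n/\eta\le N=O(n).$$

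Fix disjoint blocks $A_1,\dots,A_J\subset[d]$ of size $b$. The other $d'=d-Jb=(1-o(1))d$ coordinates are the *slice coordinates*. For $\alpha\in A_1\times\dots\times A_J$, let $1_\alpha\in\mathbb R^d$ be the indicator of its $J$ entries. Define
$$v(z)=\big(e^{\kappa\xi\langle z,1_\alpha\rangle}\big)_\alpha=\bigotimes_{r=1}^J\big(e^{\kappa\xi z_j}\big)_{j\in A_r}\in\mathbb R^N.$$

**Lemma 1.** *For every $J\ge0$ and $\theta\in(0,1]$ there is $c_0>0$ with the following property. Let $u^1,\dots,u^J\in\mathbb R^b$ have mutually independent coordinates with densities at most $\beta$. Let $\Pi_W$ be the orthogonal projection onto a subspace $W\subset(\mathbb R^b)^{\otimes J}$ of dimension at least $\theta b^J$. Then*
$$\Pr\big[\|\Pi_W(u^1\otimes\dots\otimes u^J)\|<(c_0/\beta)^J\big]\le Jb^Je^{-c_0b}.$$

*Proof.* We use induction on $J$. For $J=0$ we have $W=\mathbb R$, and the claim is trivial. For $J\ge1$, write tensors as tuples $(w_j)_{j\in[b]}$ with entries in $H=(\mathbb R^b)^{\otimes(J-1)}$.

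Suppose $S\subset[b]$ omits at most $\theta b/2$ indices. The subspace $W_S$ of tensors in $W$ supported on $S$ has dimension at least $\theta b^J/2$. Its projection $\Pi$ therefore has a diagonal block $\Pi_{jj}$, with $j\in S$, of trace at least $\theta b^{J-1}/2$.

Let $W'\subset H$ be spanned by the eigenvectors of $\Pi_{jj}$ with eigenvalue at least $\theta/4$. Since $0\preceq\Pi_{jj}\preceq I$, we have $\dim W'\ge\theta b^{J-1}/4$. Every unit vector $w'\in W'$ is the $j$th entry of some $w\in W_S$ with $\|w\|\le4/\theta$. Indeed, place $(\Pi_{jj}|_{W'})^{-1}w'$ in position $j$ and apply $\Pi$.

Apply this construction $r=\lceil\theta b/2\rceil$ times, with $S_1=[b]$ and $S_{l+1}=S_l\setminus\{j_l\}$. It gives indices $j_l$ and spaces $W'_l$. Let $c_1$ be the constant for $(J-1,\theta/4)$. Outside an event of probability $(J-1)b^Je^{-c_1b}$, the tensor $u^1\otimes\dots\otimes u^{J-1}$ has projection of norm at least $\tau=(c_1/\beta)^{J-1}$ on every $W'_l$.

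Condition on such $u^1,\dots,u^{J-1}$. For each $l$ there is $w^l\in W_{S_l}$, of norm at most $4/\theta$, for which the linear form
$$L_l(u^J)=\langle w^l,u^1\otimes\dots\otimes u^J\rangle$$
has coefficient at least $\tau$ on coordinate $j_l$. This form involves only coordinates in $S_l$. Reveal the coordinates of $u^J$ outside $\{j_1,\dots,j_r\}$ first, and then $j_r,\dots,j_1$. At the step for $j_l$, the conditional probability of $|L_l|<\tau/(2e\beta)$ is at most $1/e$.

Thus, except with probability $e^{-\theta b/2}$, the projection on $W$ has norm at least $\tau\theta/(8e\beta)$. Take $c_0=\min\{c_1,\theta/(8e)\}$. ∎

The variables $e^{\kappa\xi x_{ij}}$ are independent, with densities at most $\beta=d^{12}/(2\gamma)$. The ratio $n/N$ is bounded below, and $d^{-13J}\ge n^{-39}$. So for every fixed $W\subset\mathbb R^N$ with $\dim W\ge n$, Lemma 1 gives
$$\Pr\big[\|\Pi_Wv(x_i)\|<n^{-39}\big]\le e^{-d^{1/4}}.\tag{1}$$

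Call $X$ *separated* if each $v(x_i)$ has distance at least $n^{-39}$ from the span of the others. By (1), this fails with probability at most $ne^{-d^{1/4}}$.

Now consider a function $F=a_0+\sum_{l=1}^na_lK(z_l,\cdot)$ with $z_l\in[-2,2]^d$. Call $x$ *stable* for $F$ if
$$|F(x+u)-F(x)|\le\tfrac12|F(x)|+3e^{-d}\|a\|_\infty\qquad\text{whenever }\|u\|\le d^{-9}.$$

**Lemma 2.** *A uniform point of any cell is stable for $F$ with probability at least $1-16d^{-3}$.*

*Proof.* Assume $\|a\|_\infty=1$. Truncating the exponential series at order $d$ gives a polynomial $P$ of degree at most $\Delta=2d$ with $|F-P|\le e^{-d}$ on $[-3,3]^d$. Put $\Lambda=d^8$.

If a univariate polynomial $Q$ of degree at most $\Delta$ satisfies $|Q'(t)|>\Lambda|Q(t)|$, then it has a complex root within $\Delta/\Lambda$ of $t$. Such $t$ form a set of length at most $2\Delta^2/\Lambda$.

For a vector-valued $Q$, suppose $\|Q'(t)\|>\Lambda\|Q(t)\|$, and let $g$ be a standard Gaussian vector. Then $|\langle g,Q'(t)\rangle|>\Lambda|\langle g,Q(t)\rangle|$ with probability at least $1/2$, because two jointly Gaussian standard normal variables are exchangeable. By Fubini's theorem, these $t$ form a set of length at most $4\Delta^2/\Lambda$.

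Apply this to the derivative tensors $\nabla^lP$, for $0\le l<\Delta$, along each coordinate direction. Outside a fraction
$$d\Delta\cdot\frac{4\Delta^2}{2\sigma\Lambda}\le16d^{-3}$$
of the cell, the Frobenius norms satisfy $\|\nabla^{l+1}P(x)\|\le\sqrt d\,\Lambda\|\nabla^lP(x)\|$ for all $l$. For $\|u\|\le d^{-9}$, Taylor's formula then gives
$$|P(x+u)-P(x)|\le(e^{d^{-1/2}}-1)|P(x)|\le\tfrac12|P(x)|.$$
Replacing $P$ by $F$ proves stability. ∎

**Lemma 3.** *Let $X$ be separated and $a\in\mathbb R^n\setminus\{0\}$. Suppose that either*

- *(a) $F=\sum_la_lK(x_l,\cdot)$ and $x\in[-2,2]^d$, or*
- *(b) $F=a_i+\sum_{l\ne i}a_lK(x_l,\cdot)$ and $x=x_i$.*

*If $x$ is stable for $F$, then $|F(x)|\ge n^{-40}\|a\|_\infty$, and $F$ has no zero within distance $d^{-9}$ of $x$.*

*Proof.* Assume $\|a\|_\infty=1$. Expanding the square gives
$$K(z,x+\xi1_\alpha)\,v(x)_\alpha=e^{-\kappa\xi^2J/2}K(z,x)\,v(z)_\alpha.$$
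In both cases, therefore, the vector $(F(x+\xi1_\alpha)v(x)_\alpha)_\alpha$ equals $\sum_l\tilde a_lv(x_l)$ with $|\tilde a_l|=\Theta(|a_l|)$. By separation, its norm is $\Omega(n^{-39})$. Since $N=O(n)$ and $v(x)_\alpha\le2$, some $\alpha$ has $|F(x+\xi1_\alpha)|\ge2n^{-40}$.

As $\|\xi1_\alpha\|\le d^{-9}$, stability gives $|F(x)|\ge n^{-40}$. A second use of stability gives $|F(x+u)-F(x)|<|F(x)|$ throughout the ball. ∎

## Appendix B: Records of Boundary Crossings

Fix $\epsilon\in[e^{-d^{1/5}},\epsilon_0]$ and put $\delta=n^7\epsilon$.

A *probe* is a pair $(x,j_0)\in[-2,2]^d\times[d]$. For each $\alpha$ and each slice coordinate $j$, it has a *line* of test points
$$x+\xi(1_\alpha+e_j)+te_{j_0},\qquad t\in\{0,\delta,\dots,\lceil2/\delta\rceil\delta\}.$$
There are at most $n^3/\delta$ test points in total. A *crossing* of a classifier on a line is a triple $(t,c,c')$, with $c\ne c'$, such that it predicts $c$ at $t$ and $c'$ at the next grid value $t+\delta$.

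A *slice record* is a set $R$ of $2n$ indices $\alpha$, with a triple $(t_\alpha,c_\alpha,c'_\alpha)$ of this form for each. A *record* is a set $\mathcal S$ of at least $\eta d/2$ slice coordinates, with a slice record for each $j\in\mathcal S$. A classifier *realizes* a record if, for some probe, every listed triple is a crossing on its line $(\alpha,j)$. The record does not specify the probe.

Given a smoothed test distribution $\mathcal P$, a *random probe* has $x\sim\mathcal P$ and an independent uniform $j_0$.

**Lemma 4.** *Let $X$ be separated, and let $h$ be a teacher with boundary mass at least $1/n$. Let $\tilde h$ be any classifier with $\mathrm{dis}_{\mathcal P}(h,\tilde h)\le\epsilon$. With probability at least $n^{-3}/4$ over a random probe, $h$ and $\tilde h$ have a crossing on every line, and their first crossings coincide.*

*Proof.* Let $Q$ be the cell from which $x$ was drawn. Obtain $x'$ by resampling coordinate $j_0$ of $x$ within $Q$.

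Condition on a cell that $h$ splits. Two independent points of $Q$ get different classes with probability at least $1/d$. Passing from one to the other a coordinate at a time shows that $\Pr[h(x)\ne h(x')]\ge d^{-2}$. By symmetry, with probability at least $d^{-2}/2$ we also have $x_{j_0}<x'_{j_0}$.

Apply Lemmas 2 and 3(a) to each nonzero difference of two scores. Except with probability $O(d^{-3})$, the balls of radius $d^{-9}$ about $x$ and $x'$ lie in $Q$, and $h$ is constant on each. Removing the conditioning, all these events hold together with probability at least $n^{-3}/3$.

When they hold, every line starts in the first ball and has a later test point in the second. The segment between these points lies in $Q$. So the first crossing of $h$ exists, and all test points up to and including it lie in $Q$.

Given $j_0$, each test point is a fixed translate of $x$. The probability that it lies both in $Q$ and in the disagreement set is therefore at most $\epsilon$. A union bound over test points costs at most $\epsilon n^3/\delta=n^{-4}$, and the lemma follows. ∎

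We next define the linear systems that crossings impose. A *grid pair* is a pair $(p,\mu)\in\mathbb R^{n\times C}\times\mathbb R^n$ with entries in $\delta\mathbb Z$ of magnitude at most $e^{8\gamma}+3$. There are at most $\epsilon^{-(C+1)n}$ grid pairs. An index $i$ is *heavy* if $|p_{ic}-p_{ic'}|\ge2n^{-46}$ for all $c\ne c'$.

A grid pair and a slice record define a $2n\times n$ matrix
$$M_{\alpha i}=(p_{ic_\alpha}-p_{ic'_\alpha})\,e^{\kappa\mu_it_\alpha}\,v(x_i)_\alpha,\qquad\alpha\in R.\tag{2}$$
A column is *good* if its distance from the span of the earlier columns is at least $n^{-85}$. Call $X$ *regular* if it is separated and, for every grid pair and slice record, at most $\eta n/20$ heavy indices have columns that are not good. Regularity depends only on the block coordinates of $X$.

**Lemma 5.** *$X$ is regular with probability at least $1-2ne^{-d^{1/4}}$.*

*Proof.* Fix a grid pair, a slice record and a heavy index $i$, and condition on $x_1,\dots,x_{i-1}$. Column $i$ equals $D_i\,v(x_i)|_R$, where $D_i$ is a fixed diagonal matrix with diagonal entries of magnitude at least $n^{-46}$.

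Let $U$ be the span of the earlier columns, and let $W$ be the orthogonal complement of $D_i^{-1}U$ in $\mathbb R^R\subset\mathbb R^N$. Then $\dim W\ge n$, and column $i$ has distance at least $n^{-46}\|\Pi_Wv(x_i)\|$ from $U$. By (1), it fails to be good with conditional probability at most $e^{-d^{1/4}}$.

More than $\eta n/20$ failures therefore have probability at most $2^n\exp(-\eta nd^{1/4}/20)$. The number of grid pairs and slice records is $\exp(O(n\log(1/\epsilon)))=\exp(O(nd^{1/5}))$, so the union bound is at most $e^{-n}$. Add the probability that $X$ is not separated. ∎

**Proposition 6.** *Fix a record with slice set $\mathcal S$, and an integer $s\in[\eta n,n]$. The probability that $X$ is regular and some teacher with at least $s$ active points realizes the record is at most*
$$\epsilon^{(s-\eta n/2)|\mathcal S|}.$$

*Proof.* Suppose such a teacher realizes the record at a probe $(x,j_0)$. Normalize it so that $\max|a_{ic}|=1$. At each test point $x^*$, multiply all scores by $e^{\kappa\|x^*\|^2/2}$. On line $(\alpha,j)$, the score of class $c$ becomes
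$$\sum_ip_{ic}\,e^{\kappa\mu_it}\,v(x_i)_\alpha\,u^j_i,\tag{3}$$
where
$$p_{ic}=a_{ic}e^{\kappa\langle x_i,x\rangle-\kappa\|x_i\|^2/2},\qquad\mu_i=x_{ij_0},\qquad u^j_i=e^{\kappa\xi x_{ij}}.$$
The exponential factor in $p_{ic}$ lies in $[e^{-12\gamma},e^{8\gamma}]$.

At a crossing $(t,c,c')$, the difference of the two scores vanishes somewhere in $[t,t+\delta]$. Its derivative is $O(n)$, so its value at $t$ is $O(n\delta)$. Round $(p,\mu)$ to a grid pair. This changes (3) by $O(n\delta)$, and every active index becomes heavy. Writing $M^j$ for the matrix (2) of slice $j$, we obtain
$$\|M^ju^j\|\le n^2\delta\qquad\text{for all }j\in\mathcal S.\tag{4}$$

Now fix a grid pair with at least $s$ heavy indices, and condition on block coordinates that make $X$ regular. The matrices $M^j$ are then fixed. The entries of all the $u^j$ remain independent, with densities at most $\beta\le n^{13}/2$.

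Each $M^j$ has $\ell\ge s-\eta n/20$ good columns. These columns define a linear map that multiplies $\ell$-dimensional volume by at least $n^{-85\ell}$. Conditionally on the other entries of $u^j$, inequality (4) for slice $j$ therefore has probability at most
$$(2n^2\delta\cdot\beta\cdot n^{85})^\ell\le(n^{107}\epsilon)^\ell.$$

Since $\epsilon\le\epsilon_0$, we have $n^{107}\le\epsilon^{-0.428\eta}$. Multiplying over slices and summing over grid pairs gives the bound
$$\epsilon^{-(C+1)n}\,\epsilon^{(1-0.428\eta)(s-\eta n/20)|\mathcal S|}\le\epsilon^{(s-0.478\eta n-o(n))|\mathcal S|},$$
where we used $|\mathcal S|\ge\eta d/2$. ∎

## Appendix C: Proofs of the Theorems

We use the following form of Warren's bound (Warren, 1968; Goldberg and Jerrum, 1995). For $L\ge V$, any $L$ real polynomials of degree at most $\Delta$ in $V$ variables take at most $(8e\Delta L/V)^V$ sign patterns in $\{-,0,+\}^L$. In particular, the number is at most $(8e\Delta L)^V$ for every $L\ge1$.

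**Proof of Theorem 1.** Take $\epsilon=\epsilon_0$. The claims are trivial if $s\le\eta n$.

*Step 1: an accurate student shares a record with the teacher.* Assume $X$ is regular. In part 1, Lemma 4 gives a common record in which $\mathcal S$ contains all $d'$ slice coordinates.

For part 2, apply Lemma 4 with $\tilde h=h$ and with $\mathcal P$ uniform on a split cell. This gives a probe at which $h$ has a crossing on all $Nd'$ lines. Let $\mathcal P^*$ choose a uniform line, and then a uniform endpoint of its first crossing.

A student with disagreement at most $1/2-\eta$ agrees with $h$ at both endpoints on at least a fraction $2\eta$ of the lines. Hence at least $\eta d'\ge\eta d/2$ slices each contain at least $\eta N\ge2n$ such lines. These give a common record.

*Step 2: small students realize few records.* Fix $s$ and $\mathcal S$. In part 1, set $m=\lfloor(s-\eta n)/(1-\rho)\rfloor$ and fix the corrupted positions, for which there are at most $2^{md}$ choices. In part 2, set $m=\lfloor s-\eta n\rfloor$. In both cases $m=O(n)$. Smaller students can be padded with zero coefficients.

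Write a grid value as $t=\delta\sum_r\iota_r2^r$, using $O(\log n)$ binary digits $\iota_r$. As in (3), the student's rescaled score for class $c$ on line $(\alpha,j)$ is
$$\sum_{l=1}^m\tilde p_{lc}\;Y_{lj}\prod_{j'\in\alpha}Y_{lj'}\prod_{r:\,\iota_r=1}E_{lr},\qquad Y_{lj}=e^{\kappa\xi z_{lj}},\quad E_{lr}=e^{\kappa\delta2^rz_{lj_0}}.$$
Treat $\tilde p_{lc}$, $E_{lr}$ and the uncorrupted $Y_{lj}$ as free variables. This covers all probes at once. The corrupted $Y_{lj}$ are constants.

The number $V$ of variables is at most $m((1-\rho)d+O(\log n))$ in part 1, and at most $m(|\mathcal S|+Jb+O(\log n))$ in part 2. In both cases,
$$V\le(s-\eta n+o(n))|\mathcal S|.$$

The predictions on the slices in $\mathcal S$ are determined by the signs of at most $C^2n^3/\delta=C^2n^{-4}/\epsilon$ polynomials of degree $O(\log n)$. By Warren's bound, there are at most $\epsilon^{-V}$ patterns of predictions.

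Along a line, a difference of two scores is a sum of at most $m$ real exponentials. It is either identically zero or has at most $m-1$ zeros. So a student has at most $C^2m$ crossings per line. Each pattern therefore yields at most $2^N(C^2m)^{2n}\le n^{3n}$ slice records per slice, and $n^3=\epsilon^{-0.012\eta}$.

*Step 3: union bound.* Including the choices of corrupted positions, the students of Step 2 realize at most
$$\epsilon^{-(s-0.988\eta n+o(n))|\mathcal S|}$$
records with slice set $\mathcal S$. This collection does not depend on $X$. By Proposition 6, the probability that $X$ is regular and a teacher with $s$ active points realizes one of them is at most $\epsilon^{\eta n|\mathcal S|/4}$.

Summing over both parts, over $s$, and over the at most $2^d$ sets $\mathcal S$ gives at most $e^{-d}$. Lemma 5 completes the proof. ∎

**Proof of Theorem 2.** For a fixed classifier $\tilde h$, let $\mathcal R(\tilde h)$ be the set of regular $X$ for which some teacher as in the theorem has disagreement at most $\epsilon$ with $\tilde h$.

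Draw a random probe independently of $X$. If $\tilde h$ has a crossing on every line, form a record from its first crossings on a fixed set of $2n$ lines in each slice. This record is independent of $X$.

By Lemma 4, for each $X\in\mathcal R(\tilde h)$, the record exists and is realized by a teacher with at least $s$ active points with probability at least $n^{-3}/4$. Fubini's theorem and Proposition 6 give
$$\Pr[X\in\mathcal R(\tilde h)]\le4n^3\epsilon^{(s-\eta n/2)d'}\le\epsilon^{(s-\eta n)d}.$$

Thus the event $\{X\in\mathcal R(h_Z)\}$ has probability $q_0\le\epsilon^{(s-\eta n)d}$ under the product of the laws of $X$ and $Z$. By Lemma 5, it has probability $q_1\ge q-e^{-d^{1/5}}$ under their joint law. Data processing for relative entropy, applied to the indicator of this event, gives
$$I(X;Z)\ge q_1\log(1/q_0)-\log2.\qquad∎$$

**Proof of Theorem 3.** Fix $i$ and classes $c\ne c'$. Let $g\in\{0,\pm1\}^n$ be the difference of the two label columns. Let $f_{-i}$ be the KRR predictor fitted to $g$ without example $i$. The block inverse formula gives
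$$a_{ic}-a_{ic'}=\frac{g_i-f_{-i}(x_i)}{S_i},$$
where the Schur complement $S_i$ lies in $[\lambda,1+\lambda]$.

Given $\bar X$ and the other examples, the three functions $\nu-f_{-i}$, with $\nu\in\{0,\pm1\}$, are fixed, and $x_i$ is uniform on its cell. By Lemma 2, $x_i$ is stable for all three functions and all pairs $c,c'$, except with probability $O(d^{-3})$. By Markov's inequality and (1), with probability at least $1-1/d$, the inputs are separated and all but $n/d$ indices have this stability property.

Take such an index, and suppose every class occurs, so that $g\ne0$. The function $F=g_i-f_{-i}$ has a coefficient of magnitude at least $1/(2n)$. This is clear if $g_i\ne0$. Otherwise the coefficients of $f_{-i}$ solve a linear system with absolute row sums at most $n+\lambda\le2n$ and with an entry $\pm1$ on the right-hand side.

Lemma 3(b) now gives $|F(x_i)|\ge n^{-41}/2$, so $|a_{ic}-a_{ic'}|\ge n^{-43}$. Every KRR coefficient has magnitude at most $\sqrt n/\lambda\le n^{3/2}$. Hence point $i$ is active. ∎

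**Proof of Theorem 4.** In this proof, subscripts on $x$ and $z$ denote coordinates. The difference of the two one-hot labels is $y(x)=\mathrm{sign}(x_1)$. By symmetry, the two-point classifier has score difference equal to a positive multiple of $K(e_1,x)-K(-e_1,x)$. It therefore predicts $\mathrm{sign}(x_1)$.

Let $Tg=\mathbb E_z[g(z)K(z,\cdot)]$, and let $\hat T$ be the corresponding average over the training inputs. If $z'$ is the reflection of $z$ in the first coordinate, then
$$K(z,x)-K(z',x)=\Theta(1)\sinh(\kappa x_1z_1),$$
where the factor is positive and uniformly bounded above and below on the cube. It follows that $Ty(x)=\Theta(1)\,x_1/d$. For any bounded $g$ that is odd in the first coordinate, $Tg$ is also odd and
$$|Tg(x)|=O(|x_1|\,\|g\|_\infty/d).$$
Hence the series $f^*=Ty-T^2y+T^3y-\cdots$ converges uniformly. Its sum satisfies $f^*=T(y-f^*)$ and $f^*(x)=\Theta(1)\,x_1/d$.

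With $\lambda=n$, the KRR score difference satisfies $\hat f=\hat T(y-\hat f)$. Subtracting, as in Smale and Zhou (2007), gives
$$(I+\hat T)(\hat f-f^*)=(\hat T-T)(y-f^*).$$
The operator $\hat T$ is positive semidefinite on the reproducing kernel Hilbert space $\mathcal H$, and $K(x,x)=1$. The right-hand side is an average of $n$ independent, bounded, centered elements of $\mathcal H$. Therefore
$$\mathbb E\|\hat f-f^*\|_\infty\le\mathbb E\|(\hat T-T)(y-f^*)\|_{\mathcal H}=O(n^{-1/2}).$$
The two classifiers can disagree only where $|x_1|=O(d\,\|\hat f-f^*\|_\infty)$. This set has expected probability $O(d/\sqrt n)$. ∎
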